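# Selective Attention and Learning in Rich Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Will someone who keeps glancing at a variable he doubts eventually find out that it matters? In Schwartzstein's model of selective attention, where the salient information takes finitely many values, he will. I let that information be a real number or an infinite list of features, and let the agent decide how finely to categorize it using a Diaconis–Freedman prior. He notices one further variable with a probability $\eta(\pi)\in(0,1)$ that is nondecreasing in his belief $\pi$ that it matters. Consider continuous environments in which both this variable and the salient information are predictive. He almost surely learns that the variable matters in all of them if and only if
$$\sum_k \varepsilon_k\log(e/\varepsilon_k)=\infty,\qquad \varepsilon_k=\eta\big(e^{-2^k}\big).$$
If the series converges, then in a prevalent set of environments a naive agent with positive probability becomes certain that the variable is irrelevant, although he notices it infinitely often. Under Schwartzstein's rule $\eta(\pi)=\pi$ this holds in every smooth environment, however strong the variable's effect, and undoing $T$ periods of neglect takes on the order of $(T/\log T)^{1/3}$ forced observations. The same series test governs a sophisticated Bayesian when the variable is independent of the salient information.

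## 1. Introduction

People sometimes check things they believe to be unimportant. A physician asks a question she usually skips. A farmer happens to measure an input he normally ignores. It is natural to hope that such accidents protect us from lasting error: if a factor matters and we keep sampling it, the evidence should eventually win. How much stray attention does this take?

Schwartzstein (2014) provides the framework for the question.[^1] An agent forecasts an outcome $y$ from a salient variable $x$, which he always encodes, and a variable $z$, which he encodes more readily the more he believes in it. If attention switches off below some belief threshold, he may neglect $z$ forever. If he instead encodes $z$ with probability equal to his belief that it matters, he learns the truth almost surely (his Proposition 7). Permanent neglect thus seems to require attention that shuts down completely.

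I show that this conclusion depends on $x$ taking finitely many values. Otherwise the agent may never finish learning about $x$, and his progress there can keep him from ever learning about $z$.

For an example, take a dispatcher who predicts whether deliveries will be late. He always notices the time of day, which is uniform on $[0,1]$. He may or may not notice whether the route crosses a certain bridge. Only the bridge matters: deliveries that cross it are late with probability $.9$, and others with probability $.1$. A delivery at time $x$ crosses it with probability $.2+.6x$. The dispatcher follows Schwartzstein's updating rule and proportional attention rule, so he notices the route infinitely often. Nevertheless, with positive probability he becomes certain that the route is irrelevant. He builds an ever finer theory of the time of day, and his forecasts approach $.26+.48x$ on average.

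The reason is as follows. To take the bridge seriously, he must estimate its effect within each of his time categories. Until he has noticed the route about as many times as he has categories, the theory that includes the bridge forecasts mostly from its prior, and it loses to his well-fitted theory of time. Each glance therefore tends to lower his belief and postpone the next glance. While he waits, his categories multiply. Schwartzstein (Section 7.1) describes this return to the prior as a short-run dilution effect. Here it need never end.

Section 2 sets up the model. Section 3 gives the main result, a necessary and sufficient condition on the attention rule for learning in every environment. The condition is severe: attention of order $(\log\log(1/\pi))^{-a}$ meets it only when $a\le1$. Section 4 shows that a naive agent whose rule violates it can fail in almost every environment. Section 5 studies sophisticated and optimizing agents, for $z$ independent of $x$. It makes precise Schwartzstein's remark that unexplained variation may signal a missing variable to a sophisticated agent. Section 6 determines the order of the cost of debiasing in smooth environments.

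Several literatures are related. Hanna, Mullainathan and Schwartzstein (2014) study experienced farmers who fail to notice an input. Gagnon-Bartsch, Rabin and Schwartzstein (2023) ask when an error survives because the agent discards data that her theory deems irrelevant. In Rothschild (1974) and Liang and Mu (2020), learning fails because useful experiments are abandoned. My naive agent never abandons the useful experiment. Montiel Olea et al. (2022) show that simple models have an advantage when data are scarce. Here data on $z$ stay scarce relative to the agent's model forever. Zhang and Combes (2021) show that Thompson sampling, a relative of the proportional attention rule, can incur regret exponential in a fixed finite dimension. In my setting the dimension grows with experience and the failure is permanent.

The prior comes from Diaconis and Freedman (1993, 1995). They, and Coram and Lalley (2006) for a related prior, prove consistency with fully observed covariates whenever the regression function is not identically the prior mean. I exclude that exceptional case, so the failures below are due to attention. Lemma 1 adapts their method of treating coarse and very fine models separately.

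[^1]: Section and proposition numbers refer to the working-paper version.

## 2. Setup and Bayesian Benchmark

### 2.1. Setup

Each period brings an independent draw of $(x,z,y)$. The salient information $x=(x(1),x(2),\dots)$ lies in $X=\{0,1\}^{\mathbb N}$ and has the fair-coin distribution $\lambda$. It can be read as a list of features, or as the binary digits of a uniform number $\xi\in[0,1]$. The variable $z$ lies in a finite set $Z$ with $|Z|\ge2$. Its conditional distribution $g(z|x)$ is fixed, known, positive and continuous in $x$. The outcome $y\in\{0,1\}$ equals one with probability $\theta_0(x,z)$. Let
$$p(x)=\sum_z g(z|x)\theta_0(x,z).$$

**Definition 1.** An *environment* is a continuous function $\theta_0:X\times Z\to(0,1)$ such that $\theta_0(x,z)\neq\theta_0(x,z')$ for some $x,z,z'$, and $p$ is not constant. It is *smooth* if $p$ is a continuously differentiable function of $\xi\in[0,1]$.

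The two restrictions on an environment are Schwartzstein's Assumptions 1 and 2. The first makes the conditional mutual information $d=I(y;z\mid x)$ positive.

A *$k$-cell* is a set of all $x$ with given first $k$ coordinates. The agent entertains two mental models at each *depth* $k\ge0$. Under $M_{k,\neg Z}$ the success probability depends only on the $k$-cell of $x$. Under $M_{k,Z}$ it also depends on $z$. Their prior probabilities are $(1-\pi_Z)w_k$ and $\pi_Zw_k$, where $\pi_Z\in(0,1)$ and $\sum_kw_k=1$. Within a model, the parameters are independent with density $\psi$, whose mean is $\tau$.

**Assumption 1.** The density $\psi$ is continuous and positive on $[0,1]$, and $w_k\ge\exp(-C2^k)$ for some $C$.

Write $\pi_t$ for the posterior probability, after $t$ periods, of the models that include $z$. The forecast $\hat y_t$ is the agent's predictive probability that $y_t=1$.

**Definition 2.** The agent *learns* if $\pi_t\to1$. He is *trapped* if $\pi_t\to0$. His forecasts *track* $f$ if $T^{-1}\sum_{t\le T}(\hat y_t-f(x_t,z_t))^2\to0$.

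### 2.2. Standard Bayesian

**Observation 1.** *In every environment, an agent who always encodes $z$ almost surely learns, and his forecasts track $\theta_0$.*

All proofs are in the appendices.

## 3. Selective Attention

The agent always encodes $x$ and $y$. In period $t+1$ he encodes $z$ with probability $\eta(\pi_t)$, independently of that period's draw, and otherwise records $\varnothing$. The *attention rule* $\eta:(0,1)\to(0,1)$ is any nondecreasing function. Schwartzstein's continuous attention is $\eta(\pi)=\pi$. Let $N_t$ count the encodings in the first $t$ periods.

I consider both of his updating rules.

- The *naive* agent treats $\varnothing$ as one more value of $z$. Under $M_{k,Z}$, each cell $\Gamma$ has an additional independent parameter $\theta(\Gamma,\varnothing)$.
- The *sophisticated* agent applies Bayes' rule correctly. **Whenever I consider him, I assume that $z$ is independent of $x$.** Under $M_{k,Z}$ he assigns success probability $\sum_zg(z)\theta(\Gamma,z)$ to an unencoded observation in $\Gamma$.

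### 3.1. Long-run attention and forecasts

**Proposition 1.** *Fix any attention rule, any environment and either agent.*

1. *He learns with positive probability. Almost surely, either he learns or $N_t/t\to0$.*
2. *Almost surely, his forecasts track $p$ if $N_t/t\to0$. They track $\theta_0$ if he learns and $\eta(1-)=1$.*
3. *The naive agent almost surely encodes $z$ infinitely often.*

A trapped agent therefore has the omitted variable bias of someone who never looks at $z$.

### 3.2. Which attention rules guarantee learning?

Let $h(v)=v\log(e/v)$, with $h(0)=0$, and let $\varepsilon_k=\eta(e^{-2^k})$.

**Theorem 1.** *Fix $g$, a prior satisfying Assumption 1, and either agent. He learns almost surely in every environment if and only if*
$$\sum_{k\ge0}h(\varepsilon_k)=\infty.\tag{1}$$
*If (1) fails, there are environments in which he is trapped with positive probability.*

The test does not involve $\psi$, the weights $w_k$, or the agent's sophistication. Every rule $\eta(\pi)=\pi^a$ or $\eta(\pi)=(\log(e/\pi))^{-a}$ with $a>0$ fails it. The rule $\eta(\pi)=(\log\log(e^e/\pi))^{-a}$ passes exactly when $a\le1$.

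To see where (1) comes from, let
$$I_k=I\big(y;x(k+1)\mid x(1),\dots,x(k)\big)$$
be the information in the next salient feature. With $t$ observations, using that feature gains about $tI_k$ in log likelihood. The extra parameters cost on the order of $2^k\log(et/2^k)=t\,h(2^k/t)$. So the feature begins to pay at about age
$$t_k=2^k/v_k,\qquad\text{where } v_k\in[0,1]\text{ solves }h(v_k)=I_k,$$
with $t_k=\infty$ if $I_k=0$. The number of categories in use at age $t$ is then governed by
$$K(t)=\max\{2^k:t_k\le t\},$$
where $K(t)=1$ if the set is empty.

An agent with $2^k$ categories needs on the order of $2^k$ encodings before the evidence for $z$ prevails. Meanwhile his belief may be exponentially small in $2^k$, so he encodes at a rate like $\varepsilon_k$. He finishes before his categories split again if $\varepsilon_k$ is large relative to $v_k$. To be trapped, he must lose this race at every large depth. But a binary outcome holds only so much information:
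$$\sum_kh(v_k)=\sum_kI_k\le\log2.\tag{2}$$
Condition (1) says that no environment has enough information to win every race.

## 4. Persistent Neglect

When (1) fails, the environments that can trap the naive agent are typical.

**Definition 3.** An environment is *$\eta$-rich* if $I_{k+r}/h(\varepsilon_k)\to\infty$ as $k\to\infty$, for each integer $r\ge0$.

For $\eta(\pi)=\pi$, richness means only that $\log(1/I_k)=o(2^k)$.

I use "almost every" in the sense of prevalence (Hunt, Sauer and Yorke 1992). A Borel subset of $C(X\times Z)$ is *shy* if some compactly supported probability measure gives all its translates measure zero. Shy sets have empty interior. A property holds in almost every environment if the exceptions form a shy set.

**Proposition 2.**

1. *In every $\eta$-rich environment, the naive agent is trapped with positive probability. This probability tends to one as $\pi_Z\to0$.*
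2. *If (1) fails, almost every environment is $\eta$-rich.*

Part 1 places no limit on the importance of $z$. When the agent first encodes $z$ in a given cell, the model that includes $z$ forecasts $\tau$, while its rival forecasts approximately $p(x)$. On average the comparison lowers his log odds by about
$$D=\int \mathrm{KL}\big(p(x)\,\|\,\tau\big)\,d\lambda>0,$$
where KL is the relative entropy between Bernoulli distributions. Given $p$, this quantity does not depend on the effect of $z$ at all.

**Corollary 1.** *Consider the naive agent in any smooth environment. If $\eta(\pi)=\pi$, he is trapped with positive probability. If $\eta(\pi)=(\log(e/\pi))^{-a}$ with $a>0$, he learns almost surely if and only if $a\le2$.*

## 5. Sophistication

A sophisticated agent draws inferences about $z$ even when he does not encode it. If $z$ matters, the success rate in a cell is an average of several parameters, and so is unlikely to be extreme. With finitely many cells and interior success rates, this consideration supplies bounded evidence. With ever more cells, it can dominate.

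Let $\psi^*$ be the density of $\sum_zg(z)\theta_z$ when the $\theta_z$ are independent with density $\psi$. As a convolution of at least two bounded densities it is continuous. It is positive on $(0,1)$ and zero at the endpoints. Put
$$\rho=\psi^*/\psi,\qquad J=\int\log\rho(p(x))\,d\lambda.$$
The environments with $J<0$ form a nonempty open set, which includes all those with $p$ uniformly close enough to zero.

I also consider an *optimizing* agent, who is sophisticated and has no fixed attention rule. Before each period he sees a nonnegative cost of encoding $z$, drawn independently from a fixed distribution with bounded density. After every history he minimizes the expected sum of costs and squared forecast errors, discounted by a factor $\beta<1$.

**Proposition 3.** *Suppose $z$ is independent of $x$.*

1. *If $J<0$, the conclusions of Proposition 2.1 hold for the sophisticated agent.*
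2. *Let $\eta(\pi)=\pi$ and $\log(1/I_k)=o(2^k)$. The probability that the sophisticated agent encodes $z$ only finitely often is positive if $J<0$, and zero if $J>0$.*
3. *Let $J<0$ and $\log(1/I_k)=o(2^k)$. As $\pi_Z\to0$, the probability that the optimizing agent is trapped and encodes $z$ only finitely often tends to one.*

For instance, let $\psi$ be uniform and $z$ a fair coin. Then $\rho(q)=4\min(q,1-q)$. So $J<0$ exactly when the error rate of the best guess based on $x$ has geometric mean below one quarter. An agent who already predicts that well can take his success as evidence that he has overlooked nothing.

False certainty is compatible with Bayes' rule here because a rich environment is not a step function, so such environments have prior probability zero. By Observation 1, that fact alone does not prevent learning.

## 6. Debiasing

Suppose the agent has not encoded $z$ in his first $T$ periods. A teacher then makes him encode it for $n_T$ consecutive periods, after which he follows his own rule.

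**Proposition 4.** *Let the environment be smooth and $\eta(\pi)=\pi$. Let the agent be naive, or sophisticated with $J<0$. There are constants $0<c<C$ such that, as $T\to\infty$:*

1. *if $n_T\le c\,(T/\log T)^{1/3}$, the probability that he is trapped tends to one;*
2. *if $n_T\ge C\,(T/\log T)^{1/3}$, the probability that he learns tends to one.*

A lesson of any fixed length is therefore almost certain to fail on a sufficiently experienced agent.

## 7. Conclusion

Noticing a variable infinitely often does not ensure learning that it matters. Attention has to keep pace with the agent's growing knowledge of other things, and condition (1) says exactly which rules do so in every environment.

The results use two features of Schwartzstein's prior: parameters are independent across cells, and one categorization of $x$ serves for both encoded and unencoded experiences. I make no claim about priors that pool the effect of $z$ across cells. I also leave open whether the sophisticated agent learns in a given rich environment with $J\ge0$.

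## Appendix A. Useful Lemmas

The letters $c,C$ denote positive deterministic constants that may change from line to line. Choose $\kappa>0$ with $\kappa\le\theta_0\le1-\kappa$. For a probability $q$, write $q[1]=q$ and $q[0]=1-q$. Let $p_k(x)$ be the average of $p$ over the $k$-cell of $x$. Then $p_k\to p$ uniformly, and $I_k\asymp\|p_{k+1}-p_k\|^2$ in $L^2(\lambda)$. By (2), $\sum v_k<\infty$, so $K(t)=o(t)$.

I use three elementary facts. The function $h$ is increasing on $[0,1]$, and
$$a\,h(v)\le h(av)\le h(a)h(v)\qquad(a,v\in[0,1]).\tag{3}$$
The *affinity* of two Bernoulli distributions satisfies
$$\textstyle\sum_y\sqrt{q[y]\,q'[y]}\le e^{-(q-q')^2/2}.\tag{4}$$
If $a\ge\kappa$ and $\sigma$ is a symmetric random variable with $|\sigma|\le\omega\le\kappa/2$, then
$$E\log(a+\sigma)=\tfrac12E\log(a^2-\sigma^2)\ge\log a-\omega^2/\kappa^2.\tag{5}$$

### A.1. How finely the agent categorizes

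Take a sample of $t$ independent draws of $(x,y)$. Let $m_k$ be the marginal likelihood of the outcomes under $M_{k,\neg Z}$, and let $m_k^*$ be the same quantity with $\psi^*$ in place of $\psi$. For the naive agent, simply set $\psi^*=\psi$. In both cases $\psi^*$ has mean $\tau$. Define
$$m=\sum_kw_km_k,\qquad W_k=\frac{w_km_k}{m},\qquad W_k^*=\frac{w_km_k^*}{m},\qquad \ell_k=\sum_{i\le t}\log p_k(x_i)[y_i].$$

**Lemma 1.** *Each of the following holds with probability $1-O(t^{-3})$.*

*(a) For all $k$ with $2^k\le t$,*
$$\big|\log m_k-\ell_k+2^{k-1}\log(t/2^k)\big|\le C(2^k+\log t).$$

*(b) For all $j<k$ with $2^k\le t$, writing $I=I_j+\dots+I_{k-1}$,*
$$ctI-C\log t\le\ell_k-\ell_j\le CtI+C\log t.$$

*(c) For fixed $R\ge2$ and some $c_R>0$, $\max(m_k,m_k^*)\le e^{-c_Rt}m$ for all $k$ with $2^k\ge t/R$.*

*Proof.* (a) Restrict each parameter to within $\omega=(\kappa/2)(2^k/t)^{1/2}$ of $p_k$. Jensen's inequality and (5) give, for every sample,
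$$\log m_k\ge\ell_k+2^k\log(2\omega\min\psi)-t\omega^2/\kappa^2.$$
This is the lower bound.

For the upper bound, consider a cell with $n$ observations, true success rate $q$ and likelihood function $\Lambda$. Stirling's formula gives $\int\Lambda\psi\le C(n+1)^{-1/2}\max\Lambda$. Chernoff's bound gives $P(\max\Lambda/\Lambda(q)\ge e^a)\le2e^{-a}$, so $E(\max\Lambda/\Lambda(q))^{1/2}\le3$. Outcomes are independent given the cell assignments. Hence, with $n_\Gamma$ the cell counts,
$$E\,(m_ke^{-\ell_k})^{1/2}\le C^{2^k}\,E\prod_\Gamma(n_\Gamma+1)^{-1/4}\le C^{2^k}(2^k/t)^{2^k/4}.$$
The last step uses $E(n_\Gamma+1)^{-1}\le2^k/t$ and the negative association of multinomial counts: the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations (Joag-Dev and Proschan 1983). Now apply Markov's inequality with failure probability $t^{-4}$ for each $k$.

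(b) Orthogonality of martingale differences gives $\|p_k-p_j\|^2\asymp I$. By (4), $Ee^{-(\ell_k-\ell_j)/2}\le e^{-ctI}$. Also
$$Ee^{\ell_k-\ell_j}=\Big(1+\int\frac{(p_k-p_j)^2}{p_j(1-p_j)}\,d\lambda\Big)^t\le e^{CtI}.$$
Apply Markov's inequality in the same way to the $O(\log^2t)$ pairs.

(c) Since $p$ is continuous and not constant, $|p-\tau|$ is bounded away from zero on some fixed cell. Let $Y$ count the observations in that cell that are alone in their own cell at the least depth with $2^k\ge t/R$. Then $EY\ge ct(1-R/t)^{t-1}$, and changing one observation changes $Y$ by at most two. By the bounded differences inequality, $Y\ge ct$ except with exponentially small probability. Constants in this part may depend on $R$.

These observations remain alone at all greater depths, where each is assigned success probability $\tau$. Let $\ell=\sum_i\log p(x_i)[y_i]$. Given the $x_i$, the expectation of $(m_ke^{-\ell})^{1/2}$ is a product over cells of factors at most one, and by (4) it is at most $e^{-cY}$. So for some $c_1>0$, each such $k$ satisfies $m_k\le e^{\ell-c_1t}$ except with exponentially small probability. The same holds for $m_k^*$.

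With probability at least $1-t^{-3}$, all observations are alone at depth $\lceil5\log_2t\rceil$, beyond which $m_k$ and $m_k^*$ are constant. A union bound therefore covers all $k$. Finally, the lower bound in (a) at a large fixed depth gives $m\ge e^{\ell-c_1t/2}$ for large $t$. ∎

**Lemma 2.** *There are constants $A\ge2$ and $k_0$ such that the following hold with probability $1-O(t^{-3})$.*

*(a) If $t\ge At_k$, then $\sum_{j\le k}(W_j+W_j^*)\le e^{-2^k}$.*

*(b) For all $j\ge k_0$,*
$$\sum_{k\ge j:\ t\le t_k/A}(W_{k+1}+W_{k+1}^*)\le e^{-2^j}+2e^{-ct}.$$

*Proof.* Let $L=2+\log\max\rho$, so that $W_j+W_j^*\le e^{(L-1)2^j}W_j$. Write $s=t/2^k$.

(a) Here $1/s\le v_k/A$, so (3) gives $sI_k\ge\log(es)/h(1/A)$. By Lemma 1 and Assumption 1, for $j\le k$,
$$\log\frac{w_{k+1}m_{k+1}}{m_j}\ge2^k\big[csI_k-C\log(es)\big]\ge L2^k$$
if $A$ is large. Thus $\sum_{j\le k}W_j\le e^{-L2^k}$.

(b) Let $t\le t_k/A$ and $s\ge2$. Then $v_k\le1/(As)$, so (3) gives $sI_k\le h(1/A)\log(es)$. By Lemma 1,
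$$\log W_{k+1}\le\log\frac{m_{k+1}}{w_km_k}\le2^k\big[CsI_k-\tfrac12\log s+C\big]+C\log s.$$
For large $A$ and $k_0$, this is at most $2^k[C-\frac14\log s]$ whenever $k\ge k_0$. Choose $R$ so that it is at most $-L2^{k+1}$ for $s\ge R$. These terms contribute at most $\sum_{k\ge j}e^{-2^{k+1}}\le e^{-2^j}$. Lemma 1(c) bounds the terms with $s<R$. ∎

### A.2. Bayes factors

Encoding decisions are independent of the current draw. We can therefore generate the process from two independent i.i.d. lists: one of triples $(x_i,z_i,y_i)$, read when the agent encodes, and one of pairs $(x,y)$, read when he does not.

The *state* $(n,u)$ records how many entries of each list have been read. Let $m_k(n,u)$ and $m(n,u)$ refer to the pooled sample. Let $\tilde m_k(n,u)$ be the agent's marginal likelihood under $M_{k,Z}$. Then
$$\frac{\pi_t}{1-\pi_t}=\frac{\pi_Z}{1-\pi_Z}B(N_t,t-N_t),\qquad B(n,u)=\frac{\sum_kw_k\tilde m_k(n,u)}{m(n,u)}.$$
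There are $t+1$ states with $n+u=t$. By Borel–Cantelli, Lemmas 1 and 2 almost surely hold at all but finitely many states. Below, $C'$ denotes a finite constant that may depend on the lists.

Let $G_j(u)=\{k+1:k\ge j,\ u>t_k/A\}$. For a function $\varphi$, let $\varphi_{l,u}(x)$ be the posterior mean of $\varphi(\theta)$ in the $l$-cell of $x$, under $M_{l,\neg Z}$ at state $(0,u)$. Put
$$V_j^\varphi(x)=\sup_u\ \sup_{l\in G_j(u)}\big|\varphi_{l,u}(x)-\varphi(p(x))\big|,$$
with an empty supremum equal to zero. This is nonincreasing in $j$ and depends only on the unencoded list.

**Lemma 3.** *If $\varphi$ is continuous and integrable on $(0,1)$, then $\int V_j^\varphi\,d\lambda\to0$ almost surely.*

*Proof.* Fix $\gamma>0$. Take $n$ Bernoulli observations with success rate $q\in[\kappa,1-\kappa]$ and likelihood $\Lambda$. Since $\int\Lambda\ge\max\Lambda/(n+1)$, the posterior density at $\theta$ is at most
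$$C(n+1)\Lambda(\theta)/\max\Lambda\le C(n+1)\big(\Lambda(\theta)/\Lambda(q)\big)^{1/2}.$$
By (4), its expectation is at most $C(n+1)e^{-n(\theta-q)^2/2}$.

Let $\Delta_n=(|E[\varphi(\theta)\mid\text{data}]-\varphi(q)|-\gamma)^+$. Only values of $\theta$ at least a fixed distance from $q$ contribute to this excess. So $E\Delta_n$ decays exponentially, uniformly in $q$, and $E\sup_{n\ge M}\Delta_n\le C_\gamma/(M+1)$.

Fix $x$ and $k$ with $t_k<\infty$. Let $M$ be the count in the $(k+1)$-cell of $x$ at the first $u>t_k/A$. It is binomial and independent of the successive outcomes in that cell, and $E(M+1)^{-1}\le2Av_k$. Hence the cell's excess $Y_k(x)=\sup_{n\ge M}\Delta_n$ has mean at most $2AC_\gamma v_k$. Set $Y_k=0$ if $t_k=\infty$.

It follows that $\sum_k\int Y_k\,d\lambda<\infty$ almost surely. Since $p_k\to p$ uniformly, $V_j^\varphi\le2\gamma+\sum_{k\ge j}Y_k$ for large $j$. Let $j\to\infty$ and then $\gamma\to0$. ∎

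**Lemma 4.** *There are constants $c>0$ and $\delta\in\{1,\frac12,\frac14,\dots\}$ such that, almost surely, for all large $k$, all $u\ge At_k$ and all $n\le\delta2^k$:*

*(a) $B(n,u)\le C'e^{-cn}$ for the naive agent;*

*(b) $B(n,u)\le C'e^{-c2^k}$ for the sophisticated agent, provided $J<0$.*

*Proof.* Evaluate $W_l$ and $W_l^*$ at $(0,u)$. Since $u/2^k\ge A/v_k\to\infty$, Lemma 2 gives, for large $k$,
$$\sum_{l\notin G_k(u)}(W_l+W_l^*)\le4e^{-2^k}.\tag{6}$$

*The denominator.* Let $H=-E\log p(x)[y]$ and $\gamma=D/4$. Let $V_j$ be the sum of $V_j^\varphi$ over $\varphi=\log\theta$ and $\varphi=\log(1-\theta)$. By Lemma 3, choose $j$ with $\int V_j\,d\lambda<\gamma$. For $k\ge j$ and $l\in G_k(u)$, Jensen's inequality gives
$$\log\frac{m_l(n,u)}{m_l(0,u)}\ge\sum_{i\le n}\big(\log p(x_i)[y_i]-V_j(x_i)\big),$$
where the sum runs over the encoded list. Apply the strong law to this sum, conditionally on the unencoded list. Averaging over $l$ and using (6),
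$$m(n,u)/m(0,u)\ge e^{-(H+\gamma)n}/C'\qquad\text{for all }n.\tag{7}$$

(a) For the naive agent, $\tilde m_l(n,u)=m_l(0,u)\,a_l(n)$, where $a_l(n)\le1$ is the marginal likelihood of the encoded outcomes.

Call an encoded observation a *repeat* if an earlier encoded observation lies in its $k$-cell. For $l>k$, an observation that is not a repeat has predictive probability $\tau[y_i]$ under $M_{l,Z}$. With $Y_k(n)$ the number of repeats,
$$a_l(n)\le C^{Y_k(n)}\prod_{i\le n}\tau[y_i].$$
The count $Y_k(n)$ is nonincreasing in $k$. At the least $k$ with $n\le\delta2^k$, it is stochastically dominated by a binomial $(n,\delta)$ variable. So almost surely, for large $n$, $Y_k(n)\le2\delta n$ for all such $k$.

Since $E\log\tau[y]=-H-D$, a small $\delta$ gives $a_l(n)\le C'e^{-(H+D-\gamma)n}$ for all $l>k$. The depths $l\le k$ have total weight at most $e^{-2^k}\le e^{-n/\delta}$. So, for small $\delta$,
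$$\sum_lW_l\,a_l(n)\le C'e^{-(H+D-\gamma)n}.$$
Dividing by (7) gives $B(n,u)\le C'e^{-Dn/2}$.

(b) Dropping the likelihood factors of the encoded outcomes gives $\tilde m_l(n,u)\le m_l^*(0,u)$. For $l\in G_k(u)$,
$$\log\frac{W_l^*}{W_l}=2^l\int\log\rho_{l,u}\,d\lambda\le2^l\Big(J+C\int V_k^\rho\,d\lambda\Big),$$
because $\rho(p(x))$ is bounded away from zero. By Lemma 3 and $l\ge k+1$, this is at most $J2^k$ for large $k$. With (6), $\sum_lW_l^*\le e^{J2^k}+4e^{-2^k}$. Divide by (7) and take $\delta$ small. ∎

**Lemma 5.** *For either agent, almost surely, at every state with $n+u=t$,*
$$\log B(n,u)\ge dn/2-C\big[K(At)+\log(t+2)\big]-C'.$$

*Proof.* It suffices to treat large $t$. Let $\theta_l(x,z)$ be the mean of $y$ given $z$ and the $l$-cell of $x$. Choose $\gamma\le\kappa/2$ with $2\gamma+\gamma^2/\kappa^2<d/2$. Choose $k_1\ge k_0$ such that, for $l\ge k_1$, $\log\theta_l[y]$ and $\log p_l[y]$ are uniformly within $\gamma$ of $\log\theta_0[y]$ and $\log p[y]$.

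Evaluate $W_l$ at $(n,u)$. By Lemma 2(b), at least half the weight lies on depths with $l\le k_0$ or $2^l\le2K(At)$. One of these $O(\log t)$ depths has weight at least $1/t$. If it is below $k_1$, then Lemma 1(a,b) shows that $W_{k_1}\ge t^{-C}$. So some $l\ge k_1$ satisfies
$$2^l\le CK(At)\le t,\qquad W_l\ge t^{-C}.$$

In each $l$-cell, restrict the parameters of $M_{l,Z}$ as follows. Each encoded success probability must be within $\gamma$ of $\theta_l$, and the unencoded success probability must be within $\gamma(2^l/t)^{1/2}$ of $p_l$. For the naive agent this set is a box. For the sophisticated agent it is a central slab of a cube, since $\sum_zg(z)\theta_l=p_l$. In both cases it is centrally symmetric, with volume at least $c(2^l/t)^{1/2}$. Jensen's inequality and (5) give
$$\log\tilde m_l\ge\ell_l+\sum_{i\le n}\log\frac{\theta_l(x_i,z_i)[y_i]}{p_l(x_i)[y_i]}-\frac{\gamma^2n}{\kappa^2}-2^{l-1}\log\frac t{2^l}-C2^l.$$
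Subtracting the upper bound of Lemma 1(a),
$$\log\frac{\tilde m_l}{m_l}\ge\sum_{i\le n}\log\frac{\theta_0(x_i,z_i)[y_i]}{p(x_i)[y_i]}-\Big(2\gamma+\frac{\gamma^2}{\kappa^2}\Big)n-C(2^l+\log t).$$
The summands have mean $d$. The strong law and $B\ge W_l\tilde m_l/m_l$ finish the proof. ∎

## Appendix B. Proofs

### B.1. The attention process

Condition on lists for which the conclusions of Appendix A hold. Limits of these conditional probabilities pass to unconditional ones by dominated convergence.

An agent who follows $\eta$ encodes in period $t$ when $b_t\le\eta(\pi_{t-1})$, where the $b_t$ are independent and uniform on $[0,1]$. By Lemma 5,
$$\log\frac{\pi_t}{1-\pi_t}\ge\frac{dN_t}2-F(t),\qquad F(t)=C_0\big[K(At)+\log(t+2)\big]+C',\tag{8}$$
for a fixed constant $C_0$. The function $F$ is positive, nondecreasing, unbounded and $o(t)$.

**Lemma 6.** *Let $\alpha=\eta(1/2)$. Let $\Omega_T$ be the event that $\#\{j\in(T,t]:b_j\le\alpha\}\ge\alpha t/4$ for all $t\ge2T$.*

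*(a) Almost surely, $\Omega_T$ occurs for all large $T$. For large $T$, an agent who follows $\eta$ after period $T$ learns on the event $\Omega_T\cap\{N_T\ge2F(2T)/d\}$.*

*(b) The agent learns almost surely if, for infinitely many $T$,*
$$T\,\eta\big(e^{-F(2T)}/2\big)\ge4F(2T)/d.\tag{9}$$

*Proof.* (a) The first claim follows from the strong law. On the stated event, (8) gives $\pi_t\ge1/2$ for $T\le t\le2T$. If $t>2T$ and beliefs have been at least $1/2$ from $T$ to $t-1$, then $N_t\ge\alpha t/4$. The log odds at $t$ are then at least $d\alpha t/8-F(t)\ge d\alpha t/16$. Induction gives $\pi_t\to1$.

(b) By (8), $\pi_t\ge e^{-F(2T)}/2$ for $t\le T$. Under (9), $N_T$ therefore dominates a binomial variable with mean at least $4F(2T)/d$. Along these $T$, the event in (a) has probability tending to one. ∎

Say that the process is *confined from level $k$* if every state $(n,u)$ it visits satisfies $n\le\delta2^l$ and $u\ge At_l$ for some $l\ge k$.

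**Lemma 7.** *Let the environment be $\eta$-rich, and let the agent be naive, or sophisticated with $J<0$. Suppose his conditional probability of encoding is at most $\eta(\pi_t)$ whenever $\pi_t$ is below some fixed level. Start from any state with $n\le\delta2^{k-1}$ and $u\ge At_k$. The probability of confinement from level $k$ tends to one as $k\to\infty$, uniformly over such states and over $\pi_Z$ bounded away from one.*

*Proof.* Let $n_l=\delta2^l$. Stage $l\ge k$ ends when $N_t$ reaches $n_l$. Say that it *fails* if it ends with $u<At_{l+1}$. If no stage fails, the process is confined.

Suppose no stage before $l$ has failed, so that $u\ge At_l$ throughout stage $l$. While $n_{l-1}\le N_t<n_l$, Lemma 4 gives
$$\pi_t\le C'e^{-cn_{l-1}}\le\exp(-2^{l-r})$$
for a fixed integer $r$ and all large $l$. During this spell the encoding probability is at most $\varepsilon_{l-r}$. Failure requires $n_{l-1}$ encodings within the first $At_{l+1}+n_{l-1}\le2At_{l+1}$ periods of the spell. Its probability is at most
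$$\Big(\frac{2eAt_{l+1}\,\varepsilon_{l-r}}{n_{l-1}}\Big)^{n_{l-1}}=\Big(\frac{8eA}{\delta}\cdot\frac{\varepsilon_{l-r}}{v_{l+1}}\Big)^{n_{l-1}}.$$
Richness and (3) give $\varepsilon_{l-r}/v_{l+1}\to0$. So the bound is eventually at most $2^{-n_{l-1}}$, and its sum over $l\ge k$ tends to zero. ∎

### B.2. Proofs of the results in the text

**Proof of Observation 1 and Proposition 1.** If $N_t=t$, then (8) gives $\pi_t\to1$.

A selectively attentive agent encodes in each of the first $T$ periods with positive probability. This event is independent of $\Omega_T$ given the lists. For large $T$, Lemma 6(a) then shows that he learns with positive probability. The same lemma shows that, almost surely, either he learns or $N_T<2F(2T)/d=o(T)$ for all large $T$.

For the naive agent, restricting parameters to $[1/4,3/4]$ gives $a_l(n)\ge c^n$ for all $l$. Since $m(n,u)\le m(0,u)$, we get $B(n,u)\ge c^n$ for all $u$. So his encoding probability is bounded away from zero while $N_t$ stays fixed, and $N_t\to\infty$.

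For forecasts, I use the standard Hellinger martingale argument (as in Walker 2004), without conditioning on the lists. Let $q_t$ equal $\theta_0(x_t,z_t)$ if $z_t$ is encoded, and $p(x_t)$ otherwise. Put $Q_T=\prod_{t\le T}\hat y_t[y_t]/q_t[y_t]$. Dividing $Q_T^{1/2}$ by the product of the affinities between $\hat y_t$ and $q_t$ gives a nonnegative martingale, which is almost surely bounded. By (4),
$$\sum_{t\le T}(\hat y_t-q_t)^2\le-\log Q_T+O(1).$$
For any $\gamma>0$, some model $M_{l,Z}$ gives positive prior mass to parameters whose likelihood in every period is at least $e^{-\gamma}q_t[y_t]$. So $-\log Q_T\le\gamma T+O(1)$, and the sum is $o(T)$.

Forecasts therefore track $p$ if $N_t/t\to0$, and $\theta_0$ if $N_t/t\to1$. The latter holds for the standard Bayesian, and also when $\pi_t\to1$ and $\eta(1-)=1$. ∎

**Proof of Propositions 2.1 and 3.1.** Confinement implies $\pi_t\to0$. For the naive agent this follows from Lemma 4(a) and $N_t\to\infty$. For the sophisticated agent, a confined state has $u\ge t/2$ and $n\le\delta K(u/A)$. Lemma 4(b), applied with $2^k=K(u/A)$, gives
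$$\pi_t\le C'\exp\big(-cK(t/(2A))\big)\to0.\tag{10}$$

Choose $k$ large in Lemma 7. Since $\eta<1$, there is positive probability that the agent encodes nothing in the first $\lceil At_k\rceil$ periods. He is then confined with probability close to one. Richness implies $\eta(0+)=0$, so for fixed $k$ the probability of this initial event tends to one as $\pi_Z\to0$. Letting $k\to\infty$ gives the limit claim. ∎

**Proof of Proposition 2.2.** Write $\partial_kf=f_{k+1}-f_k$ for the differences of cell averages. Since $\sum_kh(\varepsilon_{\lfloor k/2\rfloor})<\infty$, there are numbers $a_k\ge1/(k+1)$ with
$$\sum a_k^2<\infty,\qquad a_k^2/h(\varepsilon_{\lfloor k/2\rfloor})\to\infty.$$
As $\varepsilon_k$ is nonincreasing, an environment is $\eta$-rich if $\|\partial_kp\|^2\ge a_k^2/2$ for all large $k$.

I first use a classical Riesz product construction. Split the indices into consecutive finite blocks whose norms $s_j=(\sum_{k\in\text{block }j}a_k^2)^{1/2}$ are summable. With $\chi_k=2x(k+1)-1$, put
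$$\phi=\sum_js_j\,\mathrm{Im}\prod_{k\in\text{block }j}\big(1+\sqrt{-1}\,a_k\chi_k/s_j\big).$$
Each product has modulus at most $e^{1/2}$, so $\phi$ is continuous. Also $\int\phi\chi_k\,d\lambda=a_k$, so $\|\partial_k\phi\|\ge a_k$.

Next, attach an independent fair coin to every finite binary string. Let $\sigma:X\to X$ flip $x(k+1)$ according to the coin at $(x(1),\dots,x(k))$. This map preserves $\lambda$ and permutes the cells at each depth, so $\|\partial_k(\phi\circ\sigma)\|\ge a_k$. The function $\phi\circ\sigma$ depends continuously on the coins, so its law has compact support.

Fix any continuous $f$. Given the coins at strings shorter than $k$, the inner product $\langle\partial_kf,\partial_k(\phi\circ\sigma)\rangle$ is a sum of $2^k$ independent symmetric terms of size $O(2^{-k})$. Its second moment is $O(2^{-k})$, so it is almost surely $o(k^{-2})$. Hence, almost surely,
$$\|\partial_k(f+\phi\circ\sigma)\|^2\ge a_k^2/2\qquad\text{for all large }k.$$
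Adding a function of $x$ to $\theta_0$ adds the same function to $p$. So the law of $\phi\circ\sigma$ gives measure zero to every translate of the Borel set of environments that are not $\eta$-rich. ∎

**Proof of Theorem 1.** Suppose (1) fails. By Proposition 2.2, $\eta$-rich environments are dense. In particular, when $z$ is independent of $x$, some have $J<0$. Propositions 2.1 and 3.1 then give traps for both agents.

Suppose (1) holds, and fix any environment. I verify (9). Choose an integer $r$ with $2^r\ge2C_0+1$, and let
$$T_k=\Big\lceil\frac{8C_0\,2^k}{d\,\varepsilon_{k+r}}\Big\rceil.$$
There is $c_1\in(0,1)$ with $2^k/(2AT_k)\ge c_1\varepsilon_{k+r}$ for all $k$. Put $\bar v_k=\max_{l\ge k}2^{k-l}v_l$. By (2) and (3),
$$\sum_kh(\bar v_k)\le\sum_{j\ge0}h(2^{-j})\sum_lh(v_l)<\infty.$$
Also $\sum_{k\ge1}h(k^{-2})<\infty$, whereas $\sum_kh(c_1\varepsilon_{k+r})=\infty$ by (1) and (3). So infinitely many $k$ satisfy
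$$\max(\bar v_k,k^{-2})<c_1\varepsilon_{k+r}.$$
For these $k$, we have $t_l>2AT_k$ for every $l\ge k$, and so $K(2AT_k)\le2^k$. We also have $\log T_k=O(k)$. Thus $F(2T_k)\le2C_02^k$ when $k$ is large, and
$$T_k\,\eta\big(e^{-F(2T_k)}/2\big)\ge T_k\,\varepsilon_{k+r}\ge8C_02^k/d\ge4F(2T_k)/d.$$
Lemma 6(b) completes the proof. ∎

**Proof of Corollary 1.** In a smooth environment, $4^k\|p_{k+1}-p_k\|^2\to\frac1{16}\int_0^1p'(\xi)^2d\xi>0$. Hence
$$I_k\asymp4^{-k},\qquad t_k\asymp k\,8^k,\qquad K(t)\asymp F(t)\asymp(t/\log t)^{1/3}.\tag{11}$$
The environment is therefore rich for $\eta(\pi)=\pi$. For the second rule, $h(\varepsilon_k)\asymp k2^{-ak}$, so it is rich if $a>2$. In both cases Proposition 2.1 applies. If $a\le2$, the ratio of the left side of (9) to the right side is at least $cT/F(2T)^3\asymp\log T$, so (9) holds. ∎

**Proof of Propositions 3.2 and 3.3.** Since $h(v)\le2\sqrt v$, the hypothesis $\log(1/I_k)=o(2^k)$ gives $\log t_k=o(2^k)$. Hence $K(t)/\log t\to\infty$.

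*The case $J<0$.* Under confinement, (10) gives $\sum_t\pi_t<\infty$. By the conditional Borel–Cantelli lemma, an agent whose encoding probability is at most $C\pi_t$ then encodes only finitely often. This proves the first half of part 2.

*The optimizing agent.* At a history with belief $\pi$, let $U$ be the least expected discounted forecast loss conditional on $z$ being irrelevant. Under that hypothesis $z$ carries no information, so $U$ is attained without encoding. Following that plan has expected loss at most $(1-\pi)U+\pi/(1-\beta)$. Any plan that pays a cost $\zeta$ now has expected loss at least $\zeta+(1-\pi)U$.

So he encodes only if $\zeta\le\pi/(1-\beta)$, which has probability at most $C\pi$. Lemma 7 applies with $\eta(\pi)=\sqrt\pi$, for which the environment is rich. The argument for Proposition 3.1 and the preceding paragraph prove part 3.

*The case $J>0$.* It suffices to show that $B(n,u)\to\infty$ as $u\to\infty$ for each fixed $n$, since then $N_t$ cannot remain bounded.

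The ratio $\tilde m_l(n,u)/m_l(0,u)$ is a product over cells $\Gamma$ of posterior means, at $(0,u)$, of functions $\rho_\Gamma(q)$. Here $\rho_\Gamma\psi$ is the density of $q=\sum_zg(z)\theta_z$ under the prior weighted by the likelihood of the cell's encoded outcomes. In cells with no encoded observation, $\rho_\Gamma=\rho$.

In any cell, restrict $|Z|-1$ of the parameters to within $\frac12q(1-q)\min_zg(z)$ of $q$. Then every $\theta_z$ and every $1-\theta_z$ is at least $q(1-q)/2$. Hence
$$\rho_\Gamma(q)\ge c_n\big(q(1-q)\big)^{n+|Z|-1}.$$
Taking $n=0$ shows that $\log\rho$ is integrable. Since $\rho$ is bounded, we also get $\log\rho_\Gamma\ge\log\rho-C_n+C_n\varphi$, where $\varphi(q)=\log(q(1-q))$. For $l\in G_k(u)$, Jensen's inequality now gives
$$\log\frac{\tilde m_l(n,u)}{m_l(0,u)}\ge2^l\Big(J-\int V_k^{\log\rho}\,d\lambda\Big)-C_n\sum_{i\le n}\big(1+V_k^\varphi(x_i)\big).$$
By Lemma 3 and the independence of the lists, the last sum is almost surely bounded for large $k$. Take $2^k=K(u/A)\to\infty$. The right side tends to infinity uniformly over $l\in G_k(u)$. By (6) and $m(n,u)\le m(0,u)$, so does $B(n,u)$. ∎

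**Proof of Proposition 4.** The lesson ends at state $(n_T,T)$.

For part 1, let $2^k=K(T/A)$. By (11), $n_T\le\delta2^{k-1}$ for large $T$ if $c$ is small. By Lemma 7, the agent is confined, and hence trapped, with probability tending to one.

For part 2, let $T'=T+n_T$. If $n_T\le T$, then $F(2T')\le F(4T)\le dn_T/2$ for large $T$, by (11), provided $C$ is large. This $C$ can be chosen independently of the lists, which enter $F$ only through an additive constant. If $n_T>T$, then $F(2T')\le F(4n_T)=o(n_T)$. In both cases Lemma 6(a) applies at $T'$. ∎
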